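# Learning from positive and unlabeled examples when the size of the target is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner is seldom told how complex its target is. With labeled examples this matters little, since one can try increasing sizes and test each hypothesis. In their study of learning from positive and unlabeled examples, Denis, Gilleron and Letouzey suppose that the size of the target is given. We prove that this assumption cannot be removed in general, and we determine what remains learnable without it.

Let $d(f)$ be the largest number of points of the target $f$ that the concept class shatters. For small $\varepsilon$, every distribution-free learner that is not given the size needs $\Omega(\sqrt{d(f)}/\varepsilon)$ positive examples on *every* target with $d(f)\ge2$, under some distribution. This holds with unlimited unlabeled data, and even if the weight of the target is known to be at least $1-7\varepsilon$. Conversely, when all the $d(f)$ are finite and time is not counted, $O(d(f)\log(1/\varepsilon)/\varepsilon)$ examples suffice at constant confidence. Both bounds are attained, the first up to logarithmic factors.

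We then prove that a polynomial-time learner that is not given the size can be made polynomial in the size of the smallest concept *containing* the target, with circuits as hypotheses. If the whole instance space is a concept of polynomial size, the dependence on the size of the target therefore disappears. Finally, for decision trees, we determine the trade-off between labeled, positive and unlabeled examples, up to logarithmic factors and additive terms nearly linear in $size(f)/\varepsilon$. No complexity assumption is used.

*Keywords:* PAC learning; Positive and unlabeled examples; Statistical queries; Nonuniform learning; Lower bounds

## 1. Introduction

Decision trees, formulas and automata can describe concepts of any complexity, and the amount of data needed to learn them depends on the size of the target. This size is usually unknown, so a learning algorithm must decide by itself when it has seen enough. With labeled data the solution is classical: guess the size, learn, test the hypothesis, and double the guess if the test fails. Haussler, Kearns, Littlestone and Warmuth [12] showed in this way that polynomial PAC learnability does not depend on whether the size is given. When time is not counted, the method applies to every countable union of classes of finite VC dimension [4,16].

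In many applications, only positive and unlabeled examples are available. The corresponding models were introduced by Denis [8]. Denis, Gilleron and Letouzey [9] transformed any statistical query algorithm into an algorithm for such data, given a lower bound on the weight of the target. They assume throughout that the size of the target is known, and refer to [12] for the other case. Later sample bounds [17,19] concern the worst target of a class of finite VC dimension. Learning from positive examples alone is studied in [2]. We consider the following questions:

- Which classes can be learned from positive and unlabeled examples when no bound on the size of the target is supplied?
- What does a labeled, a positive or an unlabeled example contribute to the decision to stop?

There is a known reason to expect a difficulty. To test a hypothesis, one must bound the proportion of negative examples that it covers. Blanchard, Lee and Scott [6] proved that this proportion has no nontrivial distribution-free upper confidence bound for unrestricted mixtures, in the spirit of Donoho's one-sided inference [10]. Their statement involves no concept class. It does not say which classes escape the obstruction, at what cost, or what happens in polynomial time.

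We obtain three results. First, the cost of a target $f$ is governed by the VC dimension $d(f)$ of the class *inside* $f$. Over a countable instance space, learning without the size is possible if and only if every $d(f)$ is finite. Polynomially many examples suffice if and only if $d(f)$ is polynomially bounded. Our lower bound applies to each target separately, so a learner cannot avoid it by favoring simple concepts. The decision tree that tests a single one of $n$ variables already costs order $2^{n/2}/\varepsilon$ positive examples.

Second, a polynomial-time learner that is not given the size can be transformed into one that learns each concept in time polynomial in the size of any concept containing it. This holds both for examples and for statistical queries. Consider a class in which the whole instance space has polynomial size. If the size assumption can be dropped for this class, then all its concepts have circuits of size polynomial in $n$. Up to a change of representation, the assumption can thus be dropped only when it was vacuous.

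Third, we answer the question of [9] about the relative value of examples in the case of decision trees of unknown size. Let the target have $N$ positive instances. Up to logarithmic factors, and apart from about $size(f)/\varepsilon$ positive and unlabeled examples, it is necessary and sufficient to have $1/\varepsilon$ labeled examples, or $N/\varepsilon$ positive examples, or $p$ positive and $u$ unlabeled examples with $p\min(p,u)\ge N/\varepsilon^2$. This result counts examples, not time.

Section 2 defines the models. Section 3 deals with the number of examples and Section 4 with polynomial time. Decision trees are treated in Section 5.

## 2. Learning models

### 2.1. Labeled data

We follow the notation of [9]. A concept is a subset of a countable instance space $X$, and $\mathcal C$ is a class of concepts. For a distribution $D$ and a set $A$, we write $D_A$ for $D$ conditioned on $A$, and $\overline A$ for the complement of $A$. The *weight* of the target $f$ is $D(f)$, which is always supposed to be nonzero. The error of a hypothesis is $error(h)=D(f\Delta h)$. The oracle $EX$ returns $\langle x,f(x)\rangle$ with $x$ drawn from $D$. A statistical query (SQ) returns $D(f\cap A)$ and $D(\overline f\cap A)$ within a requested tolerance. We take $0<\varepsilon,\delta<1/2$.

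When sizes or running times are considered, the instance space is $X_n=\{0,1\}^n$ and $\mathcal C=\bigcup_n\mathcal C_n$. Then $size(f)$ is the number of bits in a shortest representation of $f$, so the concepts of size at most $s$ form a class of VC dimension at most $s$. Hypotheses need not belong to $\mathcal C$. In statements about running time, hypotheses and queries are Boolean circuits.

### 2.2. Positive and unlabeled data

In the POSEX model, the oracle $POS$ draws from $D_f$ and the oracle $INST$ draws from $D$. In the POSQ model, the oracles $PSTAT$ and $ISTAT$ estimate $D_f(A)$ and $D(A)$ within a requested tolerance $\tau$. Such a query is charged $\lceil1/\tau\rceil$ steps. POSQ learners are deterministic and must succeed for all valid answers.

A learner is *size-free* if its only inputs are $\varepsilon$, $\delta$ and, where relevant, $n$. It *learns* $\mathcal C$ if, for every $f\in\mathcal C$ and every $D$, it halts with error at most $\varepsilon$ with probability at least $1-\delta$. It is *polynomial* if, with this probability, it does so in time polynomial in $n$, $size(f)$, $1/\varepsilon$ and $1/\delta$.

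To compare the three kinds of examples, we sometimes allow calls to $EX$. A learner has *budget $(p,u,\ell)$ at $f$* if, for every $D$, with probability at least $1-\delta$ it halts with error at most $\varepsilon$ after at most $p$ calls to $POS$, $u$ calls to $INST$ and $\ell$ calls to $EX$. The budget depends on $f$ and is not given to the learner. We allow $u=\infty$. Unless otherwise stated, $\ell=0$.

We use two known facts about classes of bounded dimension.

**Proposition 1** (Blumer et al. [7]; Liu et al. [17], see also [19]). *There is a function*
$$m_0(d,\varepsilon,\delta)=O\big((d\log(1/\varepsilon)+\log(1/\delta))/\varepsilon\big)$$
*such that the following hold for every class $\mathcal H$ of VC dimension at most $d$.*

*(i) For every distribution $P$, with probability at least $1-\delta$, each $g\in\mathcal H$ containing $m_0(d,\varepsilon,\delta)$ independent draws from $P$ satisfies $P(\overline g)\le\varepsilon$.*

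*(ii) The class $\mathcal H$ is learnable with accuracy $\varepsilon$ and confidence $1-\delta$ from $m_0(d,\varepsilon,\delta)$ positive examples and as many unlabeled examples, without information on the weight.*

We also need the selection criterion $e(h)=2D_f(\overline h)+D(h)$ of [9]. Put
$$err^+(h)=D(h\setminus f)+D_f(\overline h).$$
Expanding $D(h)$ gives
$$e(h)-D(f)=D(h\setminus f)+(2-D(f))D_f(\overline h)\ \ge\ err^+(h)\ \ge\ error(h).\tag{1}$$
The mixture $M=(D+D_f)/2$ can be sampled with the two oracles, and it satisfies
$$M_f=D_f,\qquad M(f)\ge\tfrac12,\qquad err^+(h)\le2M(f\Delta h).\tag{2}$$

## 3. The number of examples needed by size-free learners

The *inner dimension* $d(f)$ of $f\in\mathcal C$ is the supremum of the cardinalities of the finite subsets of $f$ shattered by $\mathcal C$.

### 3.1. A generic size-free algorithm

Positive examples can confirm that a concept nearly contains the target. Our algorithm first finds such a concept with small inner dimension, and then learns inside it.

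**Proposition 2.** *Suppose that $d(f)$ is finite for every $f\in\mathcal C$. Then some size-free learner learns $\mathcal C$ with budget*
$$p,u=O\left(\frac{(d(f)+1)\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\right)$$
*at every $f$.*

**Proof.** Let $\mathcal H_j=\{g\in\mathcal C:d(g)\le2^j\}$. A set shattered by $\mathcal H_j$ is contained in some member of $\mathcal H_j$. Hence $\mathcal H_j$ has VC dimension at most $2^j$.

For $j=0,1,\ldots$, consider the first $m_0(2^j,\varepsilon/2,\delta2^{-j-2})$ positive examples, and stop as soon as some $g\in\mathcal H_j$ contains them all. This happens at the latest when $2^j\ge d(f)$. By Proposition 1(i) and a union bound, $D_f(\overline g)\le\varepsilon/2$ with probability at least $1-\delta/2$.

The class $\{g'\cap g:g'\in\mathcal C\}$ contains $f\cap g$ and has VC dimension at most $2^j$. Apply Proposition 1(ii) to it, with fresh examples and parameters $\varepsilon/2$ and $\delta/4$. Positive examples of $f\cap g$ are obtained by rejecting those outside $g$. Except with probability $\delta/4$, this changes the stated bound only by a constant factor. The output has error at most $\varepsilon/2+D(f\setminus g)\le\varepsilon$. □

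### 3.2. A lower bound for every target

We remove a small random set $B$ from a shattered subset of $f$. The learner then faces three situations.

| Target | Distribution | $POS$ draws from | $INST$ draws from |
|---|---|---|---|
| $f$ | $D$ | $D$ | $D$ |
| a concept that omits $B$ | $D$ | $D_{\overline B}$ | $D$ |
| $f$ | $D_{\overline B}$ | $D_{\overline B}$ | $D_{\overline B}$ |

The first and third situations have target $f$, so the learner must stop within its budget. With few positive examples, it confuses the second situation with the first. With few unlabeled examples, it confuses the second with the third.

The next lemma is the usual second moment calculation of distribution testing; see for instance [20]. Random subsets of large or shattered sets are also used for lower bounds in [3,5,19].

**Lemma 3.** *Let $D$ have finite support. Let $B$ be a random set that always satisfies $D(B)=\eta<1$, and let $B'$ be an independent copy. Let $Q$ be the law of $j$ points obtained by choosing $B$ and then drawing independently from $D_{\overline B}$. Then*
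$$KL(Q\,\|\,D^j)\le\ln\mathbb E\exp\left(j\,\frac{D(B\cap B')-\eta^2}{(1-\eta)^2}\right).$$

**Proof.** By Jensen's inequality, the divergence is at most the logarithm of
$$\sum_y\frac{Q(y)^2}{D^j(y)}=\mathbb E\left(\frac{D(\overline B\cap\overline{B'})}{(1-\eta)^2}\right)^j=\mathbb E\left(1+\frac{D(B\cap B')-\eta^2}{(1-\eta)^2}\right)^j.$$
Now use $1+x\le e^x$. □

We now define $D$ and $B$. Set $c_0=10^{-6}$ and suppose that $\varepsilon\le c_0$. Let $Z$ be a set of $N+1\ge2$ points, and let $m,j\ge0$ be integers with $16(m+j)\varepsilon\le N$. Put
$$\eta=\frac1{\lfloor1/(6\varepsilon)\rfloor},\qquad w=\max\{16(m+j)\varepsilon,\sqrt N\},\qquad t=\min\{1/\eta,\lfloor N/w\rfloor\},\qquad k=\lfloor N/t\rfloor.$$
Then $6\varepsilon\le\eta\le7\varepsilon$ and $\eta/(1-\eta)^2\le8\varepsilon$. Also, $t$ is an integer between $1$ and $\sqrt N$, and $kt\ge N/2$.

Choose disjoint groups $Z_1,\ldots,Z_k\subseteq Z$ of $t$ points each. The distribution $D$ gives mass $\eta/k$ to each of these points, and the remaining mass $1-\eta t$ to one further point of $Z$. The set $B$ consists of one point from each group, chosen uniformly and independently. Thus $D(B)=\eta$.

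**Lemma 4.** *For this construction, the following hold.*

*(i) A set $H$ computed from $m+j$ draws from $D_{\overline B}$ and independent random bits satisfies $D(H\Delta B)\le\eta/2$ with probability at most $6/t$.*

*(ii) Choose $B$ and draw $m$ points from $D_{\overline B}$. Then draw $j$ further points, either all from $D_{\overline B}$ or all from $D$. The two resulting laws of the $m+j$ points are at total variation distance at most $\sqrt{28j\varepsilon w/N}$.*

**Proof.** For every $i\le m+j$ we have
$$\frac{i\eta}{k(1-\eta)^2}\le\frac{16i\varepsilon t}N\le\frac{wt}N\le1.\tag{3}$$
Consider $i$ draws from $D_{\overline B}$, and let $t_a$ be the number of points of $Z_a$ that have not appeared. All choices of $B$ avoiding the draws have the same likelihood. So, given the draws, the points of $B$ are independent, and each is uniform among the unseen points of its group.

Fix the points of $B$ outside $Z_a$. A sequence $y$ of $i$ points avoiding them has probability $(t_a(y)/t)\,D^i(y)/(1-\eta)^i$. Summing over $y$ and using (3), we get
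$$\mathbb E\frac1{t_a}\le\frac1t\left(\frac{1-\eta+\eta/k}{1-\eta}\right)^i\le\frac{e^{wt/N}}t\le\frac1t+\frac{2w}N\le\frac3t.\tag{4}$$

For (i), take $i=m+j$. By (4), the sets $H$ and $B$ agree on a given group with probability at most $3/t$. If $D(H\Delta B)\le\eta/2$, they agree on at least half of the groups. Markov's inequality gives the claim.

For (ii), take $i=m$ and condition on the first $m$ points, whose law is the same in both experiments. Put
$$W=\sum_a\frac1{t_a},\qquad\lambda=\frac{j\eta}{k(1-\eta)^2}.$$
Then $\lambda k\le8j\varepsilon$, and $\lambda\le wt/N\le1$ by (3). Apply Lemma 3 to the conditional law of $B$. Its exponent is $\lambda(|B\cap B'|-k\eta)$, and $|B\cap B'|$ is a sum of independent Bernoulli variables of total mean $W$. The conditional divergence is therefore at most
$$(e^\lambda-1)W-\lambda k\eta\le\lambda(W-k\eta)+\lambda^2W.$$
By (4), the expectation of this quantity is at most
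$$\lambda k\left(\frac1t-\eta+\frac{2w}N+\frac{3\lambda}t\right)\le8j\varepsilon\left(\frac1t-\eta+\frac{5w}N\right).$$
Either $t=1/\eta$, or $t=\lfloor N/w\rfloor$ and then $1/t\le2w/N$. In both cases the last expression is at most $56j\varepsilon w/N$. The chain rule and Pinsker's inequality finish the proof. □

**Proposition 5.** *Let $f\in\mathcal C$ contain a shattered set of $N+1\ge2$ points. Let $\varepsilon\le c_0$ and $\delta\le1/3$. If a size-free learner learns $\mathcal C$ and has budget $(p,u,\ell)$ at $f$, then*
$$\ell>\frac{c_0}\varepsilon,\qquad\text{or}\qquad p>\frac{c_0N}\varepsilon,\qquad\text{or}\qquad p\min(p,u)>\frac{c_0^2N}{\varepsilon^2}.\tag{5}$$
*This remains true if the learner is only required to work when the weight of its target is at least $1-7\varepsilon$.*

**Proof.** Suppose that all three inequalities fail. We use the construction on the shattered set $Z\subseteq f$, with $m$ and $j$ chosen below. Let $E$ be the event that the learner halts within the budget $(p,u,\ell)$ and outputs $h$ with $D(\overline h)<\eta-\varepsilon$.

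For each $B$, choose $g_B\in\mathcal C$ with $g_B\cap Z=Z\setminus B$. Under target $g_B$ and distribution $D$, the event $E$ implies an error greater than $\varepsilon$, so its probability is at most $\delta$. Now answer the calls to $EX$ with positively labeled draws from $D_{\overline B}$. This changes the probability of $E$ by at most $\ell\eta\le7c_0$. Call the modified experiment, with $B$ random, the *reference experiment*. In it,
$$\Pr(E)\le\tfrac13+7c_0.\tag{6}$$

*Case 1: $\varepsilon p\le100c_0\sqrt N$.* Take $m=0$ and $j=p+\ell$. Then $j\varepsilon\le101c_0\sqrt N$ and $w=\sqrt N$. Under target $f$ and distribution $D$, a successful run has $D(\overline h)\le\varepsilon$, so $\Pr(E)\ge2/3$. The unlabeled examples have the same law as in the reference experiment. By Lemma 4(ii), the laws of the other examples are at distance at most $\sqrt{28\cdot101c_0}<0.1$. This contradicts (6).

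*Case 2: $\varepsilon p>100c_0\sqrt N$.* The failure of (5) now gives
$$\sqrt N>100,\qquad\ell<p,\qquad u<p,\qquad\varepsilon^2pu\le c_0^2N.$$
Take $m=p+\ell$ and $j=u$. Then $w\le\max\{48\varepsilon p,\sqrt N\}\le N/100$, so the construction applies and $t\ge100$. Moreover,
$$\frac{j\varepsilon w}N\le\max\left\{\frac{48\varepsilon^2pu}N,\frac{\varepsilon u}{\sqrt N}\right\}\le c_0.$$

Run the learner with target $f$ and distribution $D_{\overline B}$, where $B$ is random. With probability at least $2/3$, it halts within its budget and $D(\overline h\setminus B)\le\varepsilon$. If also $D(\overline h)\ge\eta-\varepsilon$, then
$$D(\overline h\Delta B)\le3\varepsilon\le\eta/2.$$
By Lemma 4(i), this has probability at most $0.06$. Hence $\Pr(E)\ge2/3-0.06$. By Lemma 4(ii), the examples in this experiment and in the reference experiment have laws at distance less than $0.1$. This again contradicts (6).

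All targets used have weight $1$ or $1-\eta$, which proves the last assertion. □

The precision $7\varepsilon$ on the weight is of the right order. Indeed,
$$error(h)=D(h)-D(f)+2D(f)D_f(\overline h).$$
A learner that knows $D(f)$ within $\varepsilon/4$ can therefore test its hypotheses and use the doubling method of [12].

### 3.3. Characterization of size-free learnability

When $\ell=0$, inequality (5) forces $p>c_0\sqrt N/\varepsilon$. Propositions 2 and 5 thus give the following.

**Corollary 6.** *(i) A class has a size-free learner from positive and unlabeled examples, with a finite budget at every concept for all $\varepsilon$ and $\delta$, if and only if every $d(f)$ is finite.*

*(ii) The budgets can be made polynomial in $n$, $size(f)$, $1/\varepsilon$ and $1/\delta$ if and only if $d(f)$ is bounded by a polynomial in $n$ and $size(f)$.*

Condition (i) allows infinite concepts and infinite VC dimension. For instance, on $\mathbb N\times\mathbb N$, take the sets that meet finitely many rows and omit at most one point from each of those rows. Then $d(f)$ is twice the number of rows met by $f$.

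The gap between $\sqrt{d(f)}$ and $d(f)$ cannot be closed in terms of $d(f)$ alone. Section 5 shows that the lower bound is attained up to logarithmic factors. The upper bound is attained too, including its logarithm.

**Proposition 7.** *For every $d\ge1$ and every sufficiently large prime $q$, there are a class and a concept $f$ with $d(f)=d$ such that the following holds. For $\varepsilon=1/(3q)$ and $\delta=1/3$, every size-free learner for the class with budget $(p,\infty,0)$ at $f$ has*
$$p>\tfrac d2(q-1)\ln q=\Omega\big(d\log(1/\varepsilon)/\varepsilon\big).$$

**Proof.** The class consists of $f=\mathbb F_q^2$ and the complements of the graphs of polynomials of degree less than $d$. By interpolation, $d$ points with distinct first coordinates are shattered. No $d+1$ points are shattered, since they would lie on one graph, and $d$ of them determine it. Hence $d(f)=d$.

Let $D$ be uniform and let $B$ be a uniformly random graph, so that $\eta=1/q=3\varepsilon$. Two independent graphs coincide with probability $q^{-d}$, and otherwise share fewer than $d$ points. If $p\le\frac d2(q-1)\ln q$, Lemma 3 bounds the divergence for $p$ positive examples by
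$$\ln\left(q^{-d}e^{p/(q-1)}+e^{pd/(q-1)^2}\right).$$
This tends to $0$ as $q$ grows. But halting within $p$ positive examples with $D(\overline h)\le\varepsilon$ has probability at least $2/3$ for target $f$, and at most $1/3$ for each target $\overline B$. This contradicts Pinsker's inequality. □

## 4. Size-free learning in polynomial time

Inner dimension is monotone: if $f\subseteq g$, then $d(f)\le d(g)$. We show that running time can be made monotone as well. For $f\in\mathcal C_n$, define
$$cover(f)=\min\{size(g):g\in\mathcal C_n,\ f\subseteq g\}.$$
This can be exponentially smaller than $size(f)$.

### 4.1. A transformation of size-free learners

Let $L$ be a polynomial size-free learner for $\mathcal C$, in either model. It need only work for targets of weight at least $1/2$. Write $P=D_f$.

Suppose that we answer *both* oracles of $L$ from $P$. These answers are legitimate for every concept containing $f$. So $L$ must stop in time polynomial in $cover(f)$, although we do not know a smallest such concept. Now give $L$ unlabeled data containing a noticeable proportion of negative examples. It must either run longer or output a hypothesis that rejects some of these data. In both cases, it distinguishes the unlabeled data from $P$. Lemma 8 turns this observation into a procedure WEAK.

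The algorithm of Fig. 1 boosts WEAK. It maintains a function $F:X_n\to\{0,\theta,2\theta,\ldots,1\}$ and decreases
$$J(F)=\tfrac12\mathbb E_P(1-F)^2+\tfrac12\mathbb E_DF^2.$$
For a level set $R$ of $F$, it calls WEAK on $P_R$ and $U_R=(P_R+D_R)/2$. As in (2), $(U_R)_f=P_R$ and $U_R(f)\ge1/2$.

The passage from a test to a weak predictor is a hybrid argument, as in [22]. Boosting on level sets follows [14,18], and the squared-loss potential is that of multicalibration [13]. What is specific here is that the stopping time of $L$ supplies the test, and also tells us when $T$ is large enough.

> **Algorithm COVER**
>
> **parameter:** a size-free learner $L$
>
> **input:** $n,\varepsilon,\delta$
>
> **for** $T=2,4,8,\ldots$
>
> Let $\kappa$ be given by Lemma 8 for $T$ and $\zeta=\varepsilon/4$. Set $\theta=1/\lceil2/(\varepsilon\kappa)\rceil$ and $F=0$. Repeat the following steps.
>
> 1. For each level set $R$ of $F$, estimate $P(R)$ and $D(R)$ within $\varepsilon^2\theta/4$. Call $R$ *active* if both estimates are at least $\varepsilon^2\theta/2$.
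> 2. For each active $R$, run WEAK$(T,\zeta)$ on $P_R$ and $U_R$. If a call returns *timeout*, go to the next $T$.
> 3. Form the candidates $F\pm\theta\mathbf 1_V$ with values in $[0,1]$, where $V$ is $R\cap A$ or $R\setminus A$ and $A$ was returned for $R$. Estimate $J$ on $F$ and on all candidates within $\varepsilon\theta^3/8$.
> 4. If some candidate shows a decrease of at least $\varepsilon\theta^3/2$, replace $F$ by it. Otherwise **output** the union of the level sets with $2\hat P(R)\ge\hat D(R)$, and halt.

Fig. 1. Learning in time polynomial in the size of a concept containing the target.

### 4.2. Proof of the transformation

For $0<\zeta<1$, let $T^*$ be the time bound of $L$ for size $cover(f)$, accuracy $\zeta/4$ and failure probability $1/20$. The value $T^*$ is used only in the analysis.

**Lemma 8.** *Let $U$ be a distribution with $U(f)\ge1/2$, and let $P=U_f$. There is a procedure WEAK$(T,\zeta)$, with access to $P$ and $U$, that returns either timeout or a list of circuits. It runs in time polynomial in $n$, $T$, $1/\zeta$ and $\log(1/\delta')$. For an explicit $\kappa=\Omega(1/(T+1/\zeta))$, the following hold with probability at least $1-\delta'$, and always in the POSQ model.*

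*(i) If $T\ge T^*$, it does not return timeout.*

*(ii) If it returns a list and $U(f)\le1-\zeta$, some $A$ in the list satisfies $|P(A)-U(A)|\ge\kappa$.*

**Proof.** We always run $L$ with accuracy $\zeta/4$ and failure probability $1/20$. Let $g\supseteq f$ have size $cover(f)$. For target $g$ and distribution $P$, both oracles refer to $P$, and the error of $h$ is $P(\overline h)$.

*The POSEX model.* Define a test on points $z_1,\ldots,z_r$, where $r=T+O(1/\zeta)$. Run $L$ for at most $T$ steps. Answer $POS$ by draws from $P$, and answer $INST$ by $z_1,z_2,\ldots$. Accept if $L$ halts and its output rejects at most a fraction $\zeta/2$ of $z_{T+1},\ldots,z_r$. By the Chernoff bounds, we can choose $r$ so that this last check separates rejection probabilities at most $\zeta/4$ from those at least $3\zeta/4$, with error probability at most $1/20$.

If the $z_i$ are drawn from $P$ and $T\ge T^*$, the test accepts with probability at least $0.9$, by the guarantee for target $g$. Suppose instead that they are drawn from $U$ and that $U(f)\le1-\zeta$. Every accurate hypothesis for $f$ then has $U(\overline h)\ge3\zeta/4$. So the test accepts with probability at most $0.1$, *whatever the value of $T$*.

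WEAK estimates the acceptance probability under $P$ within $0.1$, and returns timeout if the estimate is below $0.8$. This proves (i). In the situation of (ii), the acceptance probabilities under $P$ and under $U$ differ by at least $1/2$.

Choose $i$ uniformly in $\{1,\ldots,r\}$. Draw $z_1,\ldots,z_{i-1}$ from $P$ and $z_{i+1},\ldots,z_r$ from $U$. Also draw and fix the positive examples and random bits of the test. Let $A$ be the set of values of $z_i$ for which the test accepts. It has a circuit of polynomial size, and a telescoping sum gives
$$\mathbb E[P(A)-U(A)]\ge\frac1{2r}.$$
Hence $P(A)-U(A)\ge1/(4r)$ with probability at least $1/(4r)$. WEAK returns $O(r\log(1/\delta'))$ independent such circuits. This proves (ii) with $\kappa=1/(4r)$.

*The POSQ model.* Run $L$ for at most $T$ steps, answering both kinds of queries by estimates under $P$ within $1/(2T)$. Return timeout if $L$ has not halted. Otherwise return its instance queries and its output $h$.

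Every completed query has tolerance at least $1/T$, so the answers are valid for target $g$ and distribution $P$. This proves (i), and shows that $P(\overline h)\le\zeta/4$. If every instance query $A$ satisfies $|P(A)-U(A)|\le1/(2T)$, the answers are also valid for target $f$ and distribution $U$. In the situation of (ii), we then have $U(\overline h)\ge3\zeta/4$. So (ii) holds with $\kappa=\min\{1/(2T),\zeta/2\}$. □

We return to $P=D_f$ and $M=(P+D)/2$. Call a level set $R$ *mixed* if
$$M(R)\ge\varepsilon\theta,\qquad P(R)\ge\varepsilon M(R),\qquad D(R\setminus f)\ge\varepsilon M(R).$$

**Lemma 9.** *Suppose that all estimates and all calls to WEAK meet their guarantees. When COVER outputs a hypothesis, no level set is mixed.*

**Proof.** Let $R$ be mixed. Then $P(R),D(R)\ge\varepsilon^2\theta$, so $R$ is active. Since $D(R)\le2M(R)$, we have $U_R(\overline f)\ge\varepsilon/4$. By Lemma 8, some returned set $A$ satisfies $|P_R(A)-D_R(A)|\ge2\kappa$.

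Let $Y$ be a uniform bit. Draw $x$ from $P$ if $Y=1$ and from $D$ otherwise. Then $x$ has law $M$, and $J(F)=\mathbb E(Y-F(x))^2$. The probability $y=\Pr(Y=1\mid R)$ lies in $[\varepsilon/2,1-\varepsilon/2]$. Therefore
$$|\mathrm{Cov}(Y,\mathbf 1_A\mid R)|=y(1-y)\,|P_R(A)-D_R(A)|\ge\varepsilon\kappa/2\ge\theta.$$
Since $F$ is constant on $R$, this covariance also equals
$$(1-M_R(A))\,\mathbb E[(Y-F)\mathbf 1_A\mid R]-M_R(A)\,\mathbb E[(Y-F)\mathbf 1_{\overline A}\mid R].$$
So one of the sets $V=R\cap A$ and $V=R\setminus A$ satisfies $|\mathbb E[(Y-F)\mathbf 1_V]|\ge\theta M(R)$.

Move $F$ by $\theta$ on $V$, in the direction of the sign of this expectation. The result stays in $[0,1]$, because the sign is positive if $F=0$ on $R$ and negative if $F=1$ on $R$. The value of $J$ decreases by at least
$$2\theta^2M(R)-\theta^2M(V)\ge\varepsilon\theta^3.$$
Step 4 would thus have made an update. □

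**Proposition 10.** *Suppose that $\mathcal C$ has a polynomial size-free POSEX learner, even one that works only for targets of weight at least $1/2$. Then $\mathcal C$ has a size-free POSEX learner whose running time is polynomial in $n$, $cover(f)$, $1/\varepsilon$ and $1/\delta$. The same holds in the POSQ model.*

**Proof.** Suppose first that all guarantees are met. An active set has mass at least $\varepsilon^2\theta/4$ under both $P$ and $D$. Its conditional oracles can therefore be simulated with polynomial overhead, by rejection sampling or by quotients of query answers.

Each update decreases $J\in[0,1]$ by at least $\varepsilon\theta^3/4$ and adds polynomially many gates to the circuit for $F$. Thus the iteration for $T$ takes time polynomial in $n$, $T$, $1/\varepsilon$ and $\log(1/\delta)$. By Lemma 8(i), the algorithm halts no later than the first iteration with $T\ge T^*$. In the POSEX model, we divide a failure probability $\delta/T$ among the polynomially many estimates, simulations and calls of iteration $T$. The total is at most $\delta$.

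Let $h$ be the output. Let $h^*$ be the union of the final level sets satisfying $D(R\setminus f)<\varepsilon M(R)$. Then $D(h^*\setminus f)\le\varepsilon$. By Lemma 9, every other level set has $M(R)<\varepsilon\theta$ or $P(R)<\varepsilon M(R)$. There are at most $2/\theta$ level sets and $P\le2M$, so
$$P(\overline{h^*})\le4\varepsilon+\varepsilon=5\varepsilon.$$
By (1), $e(h^*)-D(f)\le11\varepsilon$.

A level set contributes $D(R)$ to the criterion $e$ if it is included, and $2P(R)$ otherwise. Step 4 chooses the smaller contribution up to $3\varepsilon\theta$. Hence $e(h)\le e(h^*)+6\varepsilon$, and (1) gives $error(h)\le17\varepsilon$. It remains to run COVER with $\varepsilon/17$. □

### 4.3. Consequences for the models

Most usual representation schemes have a short description of the whole instance space.

**Corollary 11.** *Suppose that $X_n\in\mathcal C_n$ and that $size(X_n)$ is polynomial in $n$. In either model, $\mathcal C$ has a polynomial size-free learner if and only if it has a size-free learner running in time polynomial in $n$, $1/\varepsilon$ and $1/\delta$ alone. In that case, every concept of $\mathcal C_n$ is computed exactly by a circuit of size polynomial in $n$.*

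**Proof.** The equivalence follows from Proposition 10, because $cover(f)\le size(X_n)$.

The last assertion is a standard consequence of learnability, going back to Schapire [21]. Under every distribution, some circuit of polynomial size approximates $f$ within $1/3$; the constant $0$ does so when $D(f)=0$. By the minimax theorem, some distribution over these circuits is correct at each point with probability at least $2/3$. With positive probability, the majority of $O(n)$ independent choices is correct at all $2^n$ points. □

These results delimit the transformation of [9, Proposition 6]. Represent a concept by its truth table on the shortest prefix $x_1,\ldots,x_k$ that determines it, so that its size is $2^k$. The class of all concepts then has a polynomial size-free SQ learner. For $k=0,1,\ldots$, query the $2^k$ cells within tolerance $\varepsilon2^{-k}/4$ and label each by its estimated majority. Estimate the error of the resulting table within $\varepsilon/4$, and stop if the estimate is at most $3\varepsilon/4$. At the correct $k$ the error is at most $\varepsilon/2$, so the learner stops by then.

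By Proposition 5, every size-free learner for this class from positive and unlabeled examples needs $\Omega(2^{n/2}/\varepsilon)$ positive examples on the target $X_n$, which has size $1$. Supplying the lower bound $1/2$ on the weight does not help.

Small inner dimension does not rescue the transformation either. In the same representation, keep only the concepts
$$\Big\{x:\bigoplus_{i\in I}x_i=0\Big\},\qquad I\subseteq\{1,\ldots,n\}.$$
This subclass contains $X_n$, satisfies $d(f)\le n$, and is learned by the same size-free SQ algorithm. By Corollary 11, a polynomial size-free POSQ learner for it could be made polynomial in $n$ and $1/\varepsilon$ alone. Under the uniform distribution all its concepts have weight at least $1/2$, so this would give a polynomial SQ learner for parities. No such learner exists [15].

## 5. Decision trees and the relative value of examples

Decision trees represent every subset of $X_n$. So do DNF formulas, automata and unions of intervals. For all these schemes $d(f)=|f|$, and Proposition 5 applies with $N=|f|-1$ whenever $|f|\ge2$. We show that each alternative in (5) is sufficient, up to logarithmic factors and terms nearly linear in $size(f)/\varepsilon$. Running time is not counted in this section.

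### 5.1. Testing a hypothesis with memorized positive examples

A known subset $S$ of $f$ reveals the weight, since $D(f)=D(S)/D_f(S)$. This is the principle behind estimates from purely positive regions [1,11]. We take for $S$ the positive examples already seen. The cost of testing a hypothesis is then governed by the odds
$$r(S)=D_f(\overline S)/D_f(S).$$

**Lemma 10′.** *The set $S$ formed by $m\ge1$ positive examples satisfies $r(S)\le8|f|/m$ with probability at least $1/2$.*

**Proof.** Write $N=|f|$, and suppose first that $m\ge2N$. We have
$$\mathbb E\,D_f(\overline S)=\sum_{x\in f}D_f(x)(1-D_f(x))^m\le\frac N{em}.$$
So with probability at least $1-1/e$, we have $D_f(\overline S)\le N/m\le1/2$, and then $r(S)\le2N/m$.

Suppose now that $m<2N$. The points of mass below $1/(4N)$ have total mass less than $1/4$. As long as the current set has mass below $1/4$, each draw therefore adds a new point of mass at least $1/(4N)$ with probability at least $1/2$. By comparison with a binomial variable, with probability at least $1/2$,
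$$D_f(S)\ge\min\{1/4,\ m/(8N)\}=m/(8N).\qquad\square$$

**Lemma 12.** *Let a set $S\subseteq f$ and a number $\rho\ge\max\{r(S),\varepsilon\}$ be given. For any hypothesis $h$, one can estimate $err^+(h)$ within $err^+(h)/2+\varepsilon/4$, with probability at least $1-\delta$, from $O(\rho\varepsilon^{-2}\log(1/\delta))$ positive and unlabeled examples.*

**Proof.** Put $\pi=D(f)$ and $\phi=D(h\setminus f)$. We estimate the five probabilities
$$a=D_f(S),\quad b=D_f(h\setminus S),\quad z=D_f(\overline h),\quad x=D(S)=\pi a,\quad y=D(h\setminus S)=\phi+\pi b.$$
They satisfy $err^+(h)=y-\pi b+z$. Moreover $a\ge1/(1+\rho)$ and $b\le1-a\le\rho a$.

Set $\nu=10^{-4}\varepsilon^2/\rho$. By Bernstein's inequality, the stated sample gives $|\hat v-v|\le\sqrt{v\nu}+\nu$ for all five quantities $v$, with probability at least $1-\delta$.

Since $\nu/a\le\nu(1+\rho)\le1/16$, the errors on $a$ and $x$ are at most $2\sqrt{a\nu}\le a/2$. So $\hat\pi=\min\{1,\hat x/\hat a\}$ satisfies $|\hat\pi-\pi|\le8\sqrt{\nu/a}$. Using $b\le\rho$ and $b^2/a\le\rho$, we obtain
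$$|\hat\pi\hat b-\pi b|\le9\sqrt{\rho\nu}+\nu,\qquad|\hat y-y|\le\sqrt{\phi\nu}+\sqrt{\rho\nu}+\nu,\qquad|\hat z-z|\le\sqrt{z\nu}+\nu.$$
The estimate $\hat y-\hat\pi\hat b+\hat z$ therefore has error at most
$$(\phi+z)/2+10\sqrt{\rho\nu}+4\nu\le err^+(h)/2+\varepsilon/4.\qquad\square$$

### 5.2. Learners that meet the lower bound

Below, $\tilde O$ hides factors polylogarithmic in $n$, $size(f)$, $1/\varepsilon$ and $1/\delta$.

**Proposition 13.** *For every class over $\{0,1\}^n$ and every representation scheme, there are size-free learners with the following budgets at every $f$, where $N=|f|$ and $s=size(f)$:*

*(a) $p,u=\tilde O(s/\varepsilon)$ and $\ell=\tilde O(1/\varepsilon)$;*

*(b) $p=\tilde O(N/\varepsilon)$ and $u=\ell=0$;*

*(c) for any fixed $\beta\in[1/2,1]$,*
$$p=\tilde O\big((N^\beta+s)/\varepsilon\big),\qquad u=\tilde O\big((N^{1-\beta}+s)/\varepsilon\big),\qquad\ell=0.$$

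**Proof.** Part (a) is the doubling method of [12]: apply Proposition 1(ii) to each guessed size, and use labeled examples only for the tests.

For (c) we use two loops. Their $i$th iterations receive a failure probability $\delta_i=\Theta(\delta/i^2)$, with total at most $\delta$.

*Construction of a set of positive examples.* For $K=1,2,4,\ldots$, put $\rho=16\varepsilon K^{1-\beta}$. Let $S$ be the union of $O(\log(1/\delta_i))$ independent samples of $\lceil K^\beta/\varepsilon\rceil$ positive examples each. The odds decrease as $S$ grows. So if $K\ge N$, Lemma 10′ gives $r(S)\le\rho/2$ with the required confidence.

By the multiplicative Chernoff bounds, $O((\rho+1/\rho)\log(1/\delta_i))$ further positive examples distinguish $r(S)\le\rho/2$ from $r(S)>\rho$. Stop when this test accepts. Then $r(S)\le\rho$ and $K\le2N$. This loop uses $\tilde O(N^\beta/\varepsilon)$ positive examples.

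*Selection of a hypothesis.* For $s'=1,2,4,\ldots$, apply Proposition 1(ii) to the concepts of size at most $s'$, under the distribution $M$ and with accuracy $\varepsilon/4$. Use a default hypothesis if it returns none. Evaluate the hypothesis by Lemma 12 on fresh examples, and output it if the estimate is at most $\varepsilon$.

An accepted hypothesis has $error(h)\le err^+(h)\le5\varepsilon/2$. Once $s'\ge s$, (2) gives $err^+(h)\le\varepsilon/2$, and the hypothesis is accepted. This loop uses $\tilde O((N^{1-\beta}+s)/\varepsilon)$ examples of each kind. Since $\beta\ge1/2$, part (c) follows by rescaling $\varepsilon$.

For (b), run only the first loop, with $\beta=1$, and output $S$. Its error is at most $r(S)\le16\varepsilon$, and we rescale again. □

Consider the tree that tests only $x_1$, for small $\varepsilon$ and constant $\delta$. If its size is given, $\tilde O(1/\varepsilon)$ positive and unlabeled examples suffice. If the size is not given and there are no labeled examples, $2^{n/2}/\varepsilon$ positive examples are necessary, and are sufficient together with as many unlabeled ones, up to logarithmic factors. A larger positive sample reduces the unlabeled sample in inverse proportion. No amount of unlabeled data reduces the positive sample below this threshold, whereas $\tilde O(1/\varepsilon)$ labeled examples remove the exponential cost.

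## 6. Conclusion

With labeled data, knowing the size of the target is a convenience. With positive and unlabeled data, it changes which classes can be learned. A learner that is not given the size must pay for what the class can express inside the target. For the number of examples, this cost is described by the inner dimension. For running time, it implies that learning a concept efficiently entails learning efficiently all the concepts it contains. The size assumption of [9] is therefore necessary for its general transformation, even when a lower bound on the weight is supplied.

Two questions remain. The cost of a target can be of order $\sqrt{d(f)}$ or of order $d(f)$, and we do not have a finer parameter that locates it in this range. We also do not know whether a polynomial learner that is given an upper bound on $cover(f)$ can always be made size-free when the inner dimension is polynomially bounded.
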